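\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Rational Variance Functions of Exponential Families\\ of Transition Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the Cram\'er--Rao bound of an exponential family of transition matrices on a finite set is a rational function of the expectation parameter. For any number of parameters, we determine all rational functions that occur. They correspond to finite systems of signed affine functions that satisfy an explicit combinatorial condition. Each of them is attained by a family whose efficient estimator is rational in the sample mean, and we also determine when this family can be ergodic. As consequences, a polynomial variance function of one parameter has degree two, three, or four, and for two parameters the mean ranges over a triangle, a quadrilateral, or a pentagon. All of these cases occur.
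\end{abstract}

\noindent\textbf{MSC:} Primary 62M05; secondary 62B11, 62R01.\\
\textbf{Keywords:} exponential family, transition matrix, variance function, expectation parameter, Horn uniformization, closed-form estimator.

\section{Introduction}

The variance function expresses the variance of an exponential family of distributions in terms of its mean. It is the Cram\'er--Rao bound for the expectation parameter, and it determines the family. Morris \cite{Morris} and Letac and Mora \cite{LM} classified the variance functions that are polynomials of degree at most three. Their lists contain most of the families for which explicit calculation is possible.

For Markov chains, exponential families of transition matrices were introduced by Nakagawa and Kanaya \cite{NK} and Nagaoka \cite{Nagaoka}. Hayashi and Watanabe \cite{HW} proved that the sample mean of the generator is asymptotically efficient for the expectation parameter $\eta$, and that its asymptotic covariance is the Hesse matrix of the potential function. However, both this matrix and the transition matrix are given in terms of the natural parameter $\theta$. To pass from $\eta$ to $\theta$, one has to invert the gradient of the logarithm of a Perron--Frobenius eigenvalue, and \cite[Section 8.1]{HW} proposes numerical optimization for this step. The step is unnecessary for a few special families, such as the family of all transition matrices and that of all reversible ones \cite{WW}. This leads to two problems, which to our knowledge have not been studied:
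\begin{itemize}
\item[(1)] Which rational functions of $\eta$ are Cram\'er--Rao bounds of exponential families of transition matrices?
\item[(2)] Which of them come from a family whose transition probabilities can be estimated efficiently by rational functions of the sample mean?
\end{itemize}

For independent observations on a finite set, the closest subject is the study of models with a rational maximum likelihood estimator. By the work of Kapranov \cite{Kapranov}, Huh \cite{Huh}, and Duarte, Marigliano and Sturmfels \cite{DMS}, such an estimator is a product of powers of linear forms. This fact does not say which systems of linear forms come from exponential families. That question was answered for two parameters in \cite{GS,BRS}, and classes with more parameters are treated in \cite{CC,DDPS,DLLPRW}.

This paper solves (1) and (2) for every number of parameters. Firstly, we show that a rational variance function forces the Legendre transform of the potential function to be a signed sum of terms $f\log f$ with affine functions $f$. The generator is not assumed to take values in a lattice. Next, by continuing the Perron--Frobenius eigenvalue to complex parameters, we derive a condition on the positions and the signs of these affine functions. The main step is the sufficiency of this condition. We use it to steer a random walk on monomials so that the walk visits only finitely many states, and this walk gives the required transition matrices. Their entries are rational in $\eta$. Hence, the answer to (2) is that all of them do.

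The resulting list is much larger than in the independent case. For example, every connected channel with rational entries gives a member. For two parameters, the independent models have triangles and trapezoids (including parallelograms) as their domains of means \cite{BRS,DDPS}. Markov chains give every rational quadrilateral and every rational pentagon, but no polygon with more sides.

Section \ref{s2} states the results, and Section \ref{s3} prepares basic facts on closed walks. Section \ref{s4} proves that our conditions are necessary, and Section \ref{s5} constructs the transition matrices. Section \ref{s6} describes the relative entropy by a channel. Sections \ref{s7} and \ref{s8} treat one and two parameters. Appendix \ref{aA} compares our arguments with earlier work, and Appendix \ref{aB} proves a technical lemma.

\section{Summary of results}\label{s2}

Let $W(x|x')$ be an irreducible transition matrix on a finite set $\cX$. We call it \emph{ergodic} when it is also aperiodic. Let $g:\cX^2\to\R^d$ be a generator, where $d\ge1$. We assume that no non-zero linear combination of its components has the form $k(x)-k(x')+c$ on the support of $W$. Let $e^{\phi(\theta)}$ be the Perron--Frobenius eigenvalue of $\overline W_\theta(x|x'):=W(x|x')e^{\theta\cdot g(x,x')}$, and let $R_\theta$ be a positive eigenvector of its transpose. The exponential family consists of the transition matrices
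\begin{equation}\label{family}
W_\theta(x|x'):=W(x|x')\,e^{\theta\cdot g(x,x')-\phi(\theta)}\,\frac{R_\theta(x)}{R_\theta(x')},\qquad \theta\in\R^d .
\end{equation}
The potential function $\phi$ is analytic, and its Hesse matrix is positive definite \cite[Lemma 4.1]{HW}. The expectation parameter $\eta=\nabla\phi(\theta)$ ranges over the interior $P^\circ$ of a polytope $P$ (Lemma \ref{Lpoly}), which we call the \emph{mean polytope}. The \emph{variance function} is
\[
V(\eta):=\nabla^2\phi(\theta(\eta)).
\]
Its inverse is the Fisher information matrix $J=\nabla^2\nu$, where $\nu$ is the Legendre transform of $\phi$. The sample mean $S_n:=\frac1n\sum_{i=1}^n g(X_{i+1},X_i)$ attains the asymptotic Cram\'er--Rao bound $V(\eta)/n$ \cite[Section 8]{HW}.

\subsection{Classification of rational variance functions}

Let $P\subset\R^d$ be a $d$-dimensional polytope. A \emph{system} on $P$ is a finite set $E$ of pairwise non-proportional affine functions that are positive on $P^\circ$, together with signs $\eps_f\in\{1,-1\}$ for $f\in E$. One member may be a constant. We call a member \emph{positive} or \emph{negative} according to its sign, and write $E=E_+\cup E_-$. We put
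\[
\nu_E:=\sum_{f\in E}\eps_f\, f\log f,\qquad
J_E:=\nabla^2\nu_E=\sum_{f\in E}\eps_f\frac{\nabla f\,\nabla f^T}{f},\qquad
\sigma(S):=\sum_{f\in S}\eps_f f\quad (S\subset E).
\]
Let $\cone(S)$ be the set of non-negative linear combinations of members of $S$. A \emph{face} of $S$ is the intersection of $S$ with a face of $\cone(S)$. In particular, $S$ is a face of itself. We say that $S$ is
\begin{itemize}
\item \emph{closed} when $E\cap\cone(S)=S$;
\item \emph{zero-free} when its members have no common zero in $P$;
\item \emph{deficient} when $S\neq\emptyset$ and $\sigma(S)\le0$ on $P$.
\end{itemize}

\begin{definition}
A system $E$ on $P$ is \emph{admissible} when the following conditions hold.
\begin{itemize}
\item[(A1)] $\sigma(E)=0$.
\item[(A2)] On each facet of $P$, some positive member vanishes.
\item[(A3)] In some affine coordinates of $\R^d$, all members have rational coefficients.
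\item[(A4)] Every closed zero-free subset of $E$ has a deficient face.
\item[(A5)] $J_E$ is invertible at some point of $P^\circ$.
\end{itemize}
\end{definition}

Condition (A4) involves only finitely many linear inequalities. By (A2), the vertices of $P$ are rational in the coordinates of (A3). Two coordinate systems in which the vertices are rational differ by a rational affine map. Hence, (A3) then holds in every such coordinate system.

\begin{theorem}\label{Tmain}
For a $d$-dimensional polytope $P$ and a $d\times d$ matrix $V$ of rational functions, the following are equivalent.
\begin{itemize}
\item[(1)] $V$ is the variance function of an exponential family of transition matrices with mean polytope $P$.
\item[(2)] Statement (1) holds for a family in which all entries of $W_{\theta(\eta)}$ are rational functions of $\eta$.
\item[(3)] $V=J_E^{-1}$ for an admissible system $E$ on $P$.
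\end{itemize}
The system $E$ is determined by $V$, and $\nu-\nu_E$ is affine.
\end{theorem}

Positive definiteness of $J_E$ is not assumed in (3). It is a consequence of the theorem. In every family with a rational variance function, the efficient estimator of the natural parameter is
\[
\theta(S_n)=\text{const}+\sum_{f\in E}\eps_f\,\log f(S_n)\,\nabla f
\]
whenever $S_n\in P^\circ$. Ergodicity adds one arithmetic condition.

\begin{theorem}\label{Terg}
Let $E$ be admissible. The family in (1), or equivalently in (2), can be chosen ergodic if and only if all members of $E$ take integer values at some common point of $\R^d$. This point need not belong to $P$.
\end{theorem}

Multiplying all members by a positive rational number preserves admissibility. Hence, every $V$ in Theorem \ref{Tmain} has a rational multiple that comes from an ergodic family.

\begin{remark}
We classify variance functions, that is, potential functions up to a translation of $\theta$ and an additive constant. The set $\cX$ and the support of $W$ are not prescribed, and many pairs $(W,g)$ share one variance function.
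\end{remark}

\subsection{Relative entropy as the loss in a channel}

For positive vectors $p$ and $q$, we write $D(p\|q):=\sum_ip_i\log(p_i/q_i)$. For transition matrices, $D$ denotes the relative entropy of \cite{HW}.

\begin{theorem}\label{Tchannel}
For every admissible system, there is a channel $\Gamma(m|\ell)$ from $E_+$ to $E_-$ such that $m=\sum_{\ell\in E_+}\Gamma(m|\ell)\,\ell$ for all $m\in E_-$. With $p_\eta:=(\ell(\eta))_{\ell\in E_+}$, every family with variance function $J_E^{-1}$ satisfies
\begin{equation}\label{loss}
D(W_{\theta(\eta)}\|W_{\theta(\eta')})=D(p_\eta\|p_{\eta'})-D(\Gamma p_\eta\|\Gamma p_{\eta'}).
\end{equation}
\end{theorem}

That is, the relative entropy is the information that a mixture family of finite measures loses in a fixed channel.

\subsection{One-parameter and two-parameter families}

When $d=1$, an affine change of the generator makes $P=[0,1]$.

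\begin{theorem}\label{Tone}
The polynomial variance functions with mean polytope $[0,1]$ are exactly
\begin{equation}\label{quartic}
V(\eta)=k\,\eta(1-\eta)(1-r\eta)(1-s+s\eta),
\end{equation}
where $k>0$ and $r,s\in[0,1)$ are rational. In particular, the possible degrees are two, three, and four.
\end{theorem}

In contrast, exponential families of distributions with infinite support have polynomial variance functions of every degree \cite{BE}.

\begin{theorem}\label{Ttwo}
A convex polygon is the mean polytope of a family with a rational variance function if and only if it has at most five sides and its vertices are rational in some affine coordinates. For such a pentagon, the rational variance function is unique up to a positive rational factor.
\end{theorem}

\section{Closed walks and the Legendre transform}\label{s3}

Let $\cA$ be the space of affine functions on $\R^d$. We identify $\eta\in\R^d$ with $(1,\eta)\in\R^{1+d}$, so that each $f\in\cA$ is a linear form in $w=(w_0,w')\in\R^{1+d}$. We call $w_0$ the \emph{length} of $w$. The \emph{vector} of a walk in the support of $W$ is the sum of $(1,g(x,x'))$ over its steps. Let $P$ be the convex hull of the points $w'/w_0$, where $w$ runs over the vectors of simple cycles, and let $C\subset\R^{1+d}$ be the cone generated by $P$. The vector of any closed walk lies in $C$. The next lemma is known; see \cite{MT} for this polytope.

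\begin{lemma}\label{Lpoly}
The map $\nabla\phi$ is an analytic diffeomorphism from $\R^d$ onto $P^\circ$.
\end{lemma}

\begin{proof}
Put $H(\theta):=\max_{\zeta\in P}\theta\cdot\zeta$. Any walk splits into simple cycles and fewer than $|\cX|$ further steps. Since $W$ is stochastic, this gives $\phi\le H$. Repeating one cycle gives $\phi\ge H+\log W_{\min}$, where $W_{\min}$ is the least positive entry of $W$. Thus $\nu$ is finite exactly on $P$. The gradient of a finite, differentiable, strictly convex function is a homeomorphism onto the interior of the domain of its Legendre transform \cite[Theorem 26.5]{Rock}. Finally, $\nabla^2\phi$ is invertible.
\end{proof}

Let $\xi_\eta\in\cA$ be the tangent of $\nu$ at $\eta$. Then $\xi_\eta(w)=\theta(\eta)\cdot w'-\phi(\theta(\eta))w_0$, and
\begin{equation}\label{dxi}
\nabla_\eta\,\xi_\eta(w)=J(\eta)(w'-w_0\eta).
\end{equation}
For a complex linear form $\xi$, let $F(\xi)$ be the determinant of $I-[W(x|x')e^{\xi(1,g(x,x'))}]_{x,x'}$. Expanding it over collections of disjoint cycles, we obtain
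\begin{equation}\label{det}
F(\xi)=1+\sum_{w\in T}a_we^{\xi(w)},\qquad F(\xi_\eta)=0\quad(\eta\in P^\circ).
\end{equation}
Here, $T$ is a finite subset of $C$ whose elements have positive integer lengths. The second equation holds because $e^{\phi(\theta)}$ is an eigenvalue of $\overline W_\theta$.

\section{Necessity of the conditions}\label{s4}

Throughout this section, we consider a family whose variance function is rational.

\subsection{Form of the Legendre transform}

Let $\Lambda_0$ be the group of all $w\in\R^{1+d}$ such that $e^{\xi_\eta(w)}$ is a rational function of $\eta$.

\begin{lemma}\label{Lspan}
The set $T\cap\Lambda_0$ spans $\R^{1+d}$.
\end{lemma}

\begin{proof}
First, we show that functions $e^{\xi_\eta(w)}$ with $w$ in distinct cosets of $\Lambda_0$ are linearly independent over the rational functions. Otherwise, take a shortest relation $\sum_wh_w=0$, where $h_w$ is $e^{\xi_\eta(w)}$ times a non-zero rational function. By \eqref{dxi}, $\rho_{w,i}:=\partial_ih_w/h_w$ is rational. Fix an index $v$ in the relation. The relation $\sum_w(\rho_{w,i}-\rho_{v,i})h_w=0$ is shorter, so $\rho_{w,i}=\rho_{v,i}$ for all $w$ and $i$. Hence, $h_w/h_v$ is constant and $w-v\in\Lambda_0$, which is a contradiction.

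Therefore, the part $F_0(\xi):=1+\sum_{w\in T\cap\Lambda_0}a_we^{\xi(w)}$ of $F$ also vanishes at every $\xi_\eta$. Suppose that a non-zero $h\in\cA$ vanishes on $T\cap\Lambda_0$. Then $F_0(\xi_\eta+th)=0$ for all real $t$. By \eqref{dxi}, the derivatives $\partial_i\xi_\eta$ span the affine functions vanishing at $\eta$. So $(\eta,t)\mapsto\xi_\eta+th$ is a local diffeomorphism where $h(\eta)\ne0$, and $F_0$ vanishes on an open subset of $\cA$. This contradicts the linear independence of distinct exponential functions.
\end{proof}

\begin{lemma}\label{Lhorn}
There are $b\in\cA$ and a system $E$ satisfying (A1), (A2), (A3), and (A5) such that
\begin{equation}\label{horn}
\xi_\eta=b+\sum_{f\in E}\eps_f\,(\log f(\eta))\,f,\qquad \nu=b+\nu_E .
\end{equation}
The system $E$ is determined by $V$.
\end{lemma}

\begin{proof}
We use the factorization argument of Horn and Kapranov (see \cite[Lemma 16]{Huh}). Choose a basis $w^0,\dots,w^d$ in $T\cap\Lambda_0$, and factor the rational functions $e^{\xi_\eta(w^k)}$ into powers of pairwise non-proportional irreducible real polynomials $p_j$. Outside the zeros of these polynomials,
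\[
\xi_\eta=b+\sum_j(\log|p_j(\eta)|)\,c_j,
\]
where each $c_j\in\cA$ is non-zero and takes integer values on the basis. Applying \eqref{dxi} with $w=(1,\eta)$ gives $\sum_jc_j\,\partial_ip_j/p_j=0$. Hence, $p_j$ divides $c_j\partial_ip_j$ for every $i$, and so it divides $c_j$. After changing $b$, we may take $p_j=c_j$. The same identity now says that $\sum_jc_j$ is constant. If this constant is non-zero, we add its negative to the list of the $c_j$ and change $b$ again.

No $c_j$ vanishes in $P^\circ$, because $\xi_\eta$ would be unbounded near a generic zero. Writing $c_j=\eps_ff$ with $f>0$ on $P^\circ$, we obtain (A1) and the first formula in \eqref{horn}. The second follows from $\nu(\eta)=\xi_\eta(\eta)$, and it implies (A5). All members take rational values at the affinely independent points $w^k/w^k_0$, which gives (A3).

When $\eta$ tends to a relative interior point of a facet, Lemma \ref{Lpoly} gives $|\theta(\eta)|\to\infty$. So some member $f$ vanishes at that point, and hence on the facet. No other member vanishes there. Thus $J=\eps_f\nabla f\nabla f^T/f+O(1)$, and $J>0$ gives $\eps_f=1$. This is (A2).

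Finally, the polar parts of $J$ determine the non-constant members and their signs, and (A1) determines the constant member.
\end{proof}

The next lemma is the source of the remaining conditions.

\begin{lemma}\label{Lcont}
Let $u\in\mathbb{C}^{1+d}$ satisfy $f(u)\ne0$ for all $f\in E$. For every choice of the logarithms,
\[
F\Bigl(b+\sum_{f\in E}\eps_f\,(\log f(u))\,f\Bigr)=0 .
\]
\end{lemma}

\begin{proof}
By \eqref{det}, \eqref{horn}, and (A1), the identity holds with real logarithms on the interior of $C$. It continues analytically along all paths in the complement of the complex hyperplanes $\{f=0\}$, and this complement is connected. A small loop around a generic point of one hyperplane changes the corresponding logarithm by $2\pi i$ and leaves the others unchanged.
\end{proof}

\subsection{Deficient faces}

\begin{lemma}\label{Lflat}
Let $S$ be a closed subset of any system $E$, and let $G$ be a minimal zero-free face of $S$. Then $E\cap\spn G'=G'$ for every face $G'$ of $G$.
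\end{lemma}

\begin{proof}
The sum $q$ of the members of $G$ is positive on $P$ and lies in the relative interior of $\cone(G)$. Suppose that some $h\in E\cap\spn G$ lies outside $\cone(G)$. The segment from $q$ to $h$ meets a proper face of $\cone(G)$ at a point other than $h$. This point is a function positive on $P$, so a proper face of $G$ is zero-free. This contradicts minimality. Hence, $E\cap\spn G\subset\cone(G)$. Since $S$ is closed, $E\cap\spn G=G$. For a face $G'$, we use $\cone(G)\cap\spn G'=\cone(G')$.
\end{proof}

\begin{lemma}\label{Lface}
The system in Lemma \ref{Lhorn} satisfies (A4).
\end{lemma}

\begin{proof}
Suppose that a closed zero-free set $S$ has no deficient face. Let $G$ be a minimal zero-free face of $S$, and put $k:=\dim\spn G$. We choose faces $G=G_k\supset G_{k-1}\supset\dots\supset G_0=\emptyset$ as follows. Since $G_r$ is not deficient, $-\sigma(G_r)\notin\cone(G_r)$. So the pointed cone $\cone(G_r)$ has a facet $\cone(G_{r-1})$ such that, within $\spn G_r$, the vector $\sigma(G_r)$ lies strictly on the inner side of $\spn G_{r-1}$.

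Adding a small positive multiple of $\sigma(G_r)$ to a relative interior point of $\cone(G_{r-1})$ gives a relative interior point of $\cone(G_r)$. By induction, there are $t_1,\dots,t_k>0$ such that $q:=\sum_rt_r\sigma(G_r)$ lies in the relative interior of $\cone(G)$. Hence, $q>0$ on $C\setminus\{0\}$.

By Lemma \ref{Lflat}, there are points $u_r\in\R^{1+d}$ such that the members of $E$ vanishing at $u_r$ are exactly those of $G_r$. For $s>0$, put
\[
u(s):=u_k+\sum_{r=1}^ks^{t_r+\dots+t_k}u_{r-1}.
\]
As $s\to0$, each $f\in E$ satisfies $\log|f(u(s))|=(\sum_{r:f\in G_r}t_r)\log s+O(1)$. Thus, for $u=u(s)$, the argument $\xi$ of $F$ in Lemma \ref{Lcont} has the real part $q\log s+O(1)$. It follows that $e^{\xi(w)}\to0$ for every $w\in T$. By \eqref{det}, $F(\xi)\to1$, which contradicts Lemma \ref{Lcont}.
\end{proof}

Lemmas \ref{Lhorn} and \ref{Lface} prove (1) $\Rightarrow$ (3) and the last sentence of Theorem \ref{Tmain}.

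\subsection{Ergodic case}

\begin{proof}[Proof of the necessity in Theorem \ref{Terg}]
The facet functions of $P$ span $\cA$. So, by (A2) and (A3), the integer combinations of members of $E$ form a lattice $L$ of full rank in $\cA$, and the constants in $L$ form a group $\kappa\Z$ with $\kappa>0$. Lemma \ref{Lcont} gives $F(\xi_\eta+2\pi i\kappa)=0$. That is, $e^{\phi(\theta)-2\pi i\kappa}$ is an eigenvalue of $\overline W_\theta$. When $W$ is ergodic, the Perron--Frobenius eigenvalue is the only eigenvalue of maximal modulus, so $\kappa\in\Z$.

The constant $\kappa$ is a primitive element of $L$. Hence, the dual lattice contains a vector $w$ with $\kappa w_0=1$. The vector $\kappa w$ has length one, and all members take integer values at it.
\end{proof}

\section{Construction of transition matrices}\label{s5}

Now, we fix an admissible system $E$. In this section, $\xi_\eta:=\sum_f\eps_f(\log f(\eta))f$ is the tangent of $\nu_E$, and \eqref{dxi} holds with $J=J_E$.

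\subsection{Splittings}

A \emph{splitting} is an identity $f=\sum_hc_hh$, where $f\in E$, the sum runs over a subset of $E\setminus\{f\}$, and $c_h>0$. It defines the probability distribution $(c_hh(\eta)/f(\eta))_h$. These distributions will be our transition probabilities. The following lemma is the only place where the construction uses (A4).

\begin{lemma}\label{Lsplit}
Assume that $y\in\R^E$ satisfies $\sum_fy_f\eps_ff=0$. Then there is a splitting $f=\sum_hc_hh$ such that $y_h\le y_f$ for all $h$ in the sum.
\end{lemma}

\begin{proof}
Suppose that there is no such splitting. Consider the non-negative vectors $v\in\R^E$ with the following properties.
\begin{itemize}
\item[(i)] No $f\in E$ belongs to $\cone\{h\in E\mid v_h>v_f\}$.
\item[(ii)] $\sum_fv_f\eps_ff>0$ on $P$.
\end{itemize}
Such a vector exists. Indeed, take $v:=M1_E-y-\delta1_{E_-}$ with large $M$ and small $\delta>0$. Then $v_h>v_f$ implies $h\ne f$ and $y_h\le y_f$, which gives (i). By (A1), the sum in (ii) equals $\delta\sum_{m\in E_-}m=\delta\sum_{\ell\in E_+}\ell$. It is positive on $P$ by (A2).

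Among these vectors, choose $v$ whose support $S$ is minimal. The set $S$ is closed by (i) and zero-free by (ii). By (A4), it has a deficient face $G$. Put $v':=v-t1_G$, where $t:=\min_{f\in G}v_f$. This vector is non-negative and has a smaller support. It satisfies (ii) because $\sigma(G)\le0$ on $P$.

To check (i) for $v'$, suppose that $f=\sum_hc_hh$ with $c_h>0$ and $v'_h>v'_f$. All these $h$ belong to $S$. If $f\notin G$, then $v_h\ge v'_h>v'_f=v_f$. If $f\in G$, then all these $h$ belong to $G$ because $G$ is a face, and again $v_h>v_f$. Both cases contradict (i) for $v$. Thus $v'$ satisfies (i) and (ii), contrary to the minimality of $S$.
\end{proof}

\subsection{A finite random walk on monomials}

Let $\Z^E_0$ and $\R^E_0$ be the sets of integer and real vectors with coordinate sum zero, and let $\delta_f$ be the unit vectors. We define
\[
\Lambda:=\{w\in\R^{1+d}\mid w_0\in\Z,\ f(w)\in\Z\text{ for all }f\in E\},\qquad
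\iota(w):=(\eps_ff(w))_{f\in E}.
\]
By (A1)--(A3), $\Lambda$ is a lattice of full rank, and $\iota$ is an injective linear map into $\R^E_0$. We regard $a\in\Z^E_0$ as the exponent of the monomial $\prod_ff(\eta)^{a_f}$. For $w\in\Lambda$, the monomial with exponent $\iota(w)$ is $e^{\xi_\eta(w)}$.

Our walk chooses a splitting $f=\sum_hc_hh$ and moves from $a$ to $a+\delta_h-\delta_f$ with probability $c_hh(\eta)/f(\eta)$. We can choose the splitting but not the outcome $h$. The next lemma shows that this is enough to keep the walk in a finite set modulo $\iota(\Lambda)$.

\begin{lemma}\label{Lbound}
There is a non-empty set $B\subset\Z^E_0$, which is a finite union of cosets of $\iota(\Lambda)$, with the following property. For every $a\in B$, there is a splitting $f=\sum_hc_hh$ such that $a+\delta_h-\delta_f\in B$ for all $h$ in the sum.
\end{lemma}

\begin{proof}
Let $Y$ be the orthogonal complement of $\iota(\R^{1+d})$ in $\R^E_0$. Every $y\in Y$ satisfies the assumption of Lemma \ref{Lsplit}. We give $Y$ the norm $\|y\|:=\sum_{\{f,h\}}|y_f-y_h|$, where the sum is over unordered pairs. Let $N$ be the finite set of vertices of its unit ball, with $N:=\emptyset$ when $Y=\{0\}$.

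We call $y,y'\in N$ \emph{discordant} when $(y_f-y_h)(y'_f-y'_h)<0$ for some $f,h$. In this case, $\|y+y'\|<2$. So we can choose $K>0$ such that $K\|y+y'\|\le2K-2$ for all discordant pairs. Put
\[
B:=\{a\in\Z^E_0\mid y\cdot a\le K\text{ for all }y\in N\}.
\]
This set contains $0$, is invariant under $\iota(\Lambda)$, and has a bounded projection to $Y$. Since $\iota(\Lambda)$ is a lattice of full rank in $\iota(\R^{1+d})$, the set $B$ consists of finitely many cosets.

Fix $a\in B$, and let $N_a:=\{y\in N\mid y\cdot a>K-1\}$. For $y,y'\in N_a$, we have $2K-2<(y+y')\cdot a\le K\|y+y'\|$. Hence, no two elements of $N_a$ are discordant. Apply Lemma \ref{Lsplit} to $y^*:=\sum_{y\in N_a}y$, and let $h$ occur in the resulting splitting of $f$. If some $y\in N_a$ had $y_h>y_f$, then every $y'\in N_a$ would have $y'_h\ge y'_f$, so that $y^*_h>y^*_f$. This is excluded. Therefore, $y\cdot(a+\delta_h-\delta_f)\le y\cdot a\le K$ for $y\in N_a$. For $y\in N\setminus N_a$, the bound $K$ follows from $y\cdot a\le K-1$ and $|y_h-y_f|\le1$.
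\end{proof}

For each class $x\in\Z^E_0/\iota(\Lambda)$, fix a representative $a^x$ and put $r_x(\eta):=\prod_ff(\eta)^{a^x_f}$. A splitting $f=\sum_hc_hh$ assigned to $x$ gives, for each $h$, an edge $e$ from $x$ to the class $z$ of $a^x+\delta_h-\delta_f$. We call $s_e:=\delta_h-\delta_f$ the \emph{step} of $e$, and define its vector $w_e\in\Lambda$ by
\begin{equation}\label{step}
a^x+s_e=a^z+\iota(w_e).
\end{equation}
With $c_e:=c_h$, the probability $c_hh(\eta)/f(\eta)$ of this edge equals
\begin{equation}\label{prob}
p_e(\eta)=c_e\,e^{\xi_\eta(w_e)}\,\frac{r_z(\eta)}{r_x(\eta)}.
\end{equation}
It is not constant, because $h$ and $f$ are not proportional.

We assign to each class in $B/\iota(\Lambda)$ a splitting given by Lemma \ref{Lbound}. This gives a finite directed multigraph. Let $\cG$ be a strongly connected component from which no edge leaves.

\subsection{From the walk to an exponential family}

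Formula \eqref{prob} has the form \eqref{family}, except that the length of $w_e$ is an arbitrary integer instead of one. The next lemma removes this difference by a change of time. Its proof is in Appendix \ref{aB}.

\begin{lemma}\label{Ltime}
Consider a finite strongly connected directed multigraph with transition probabilities of the form \eqref{prob} for $\eta\in P^\circ$. Here, $c_e>0$, $w_e\in\Lambda$, and the $r_x$ are rational functions positive on $P^\circ$. Assume that some $p_e$ is not constant. Then there is an exponential family with mean polytope $P$ and variance function $J_E^{-1}$ whose transition probabilities are rational in $\eta$. The vectors of its closed walks are exactly the non-zero sums $\sum_ew_e$ over closed walks of the multigraph.
\end{lemma}

Applying Lemma \ref{Ltime} to $\cG$ gives (3) $\Rightarrow$ (2). Since (2) $\Rightarrow$ (1) is trivial, the proof of Theorem \ref{Tmain} is complete.

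\subsection{Ergodic case}

\begin{proof}[Proof of the sufficiency in Theorem \ref{Terg}]
By assumption, $\Lambda$ contains a vector $w^*$ of length one. Join $f,h\in E$ when $\delta_h-\delta_f$ is a step of $\cG$, and let $E'$ be a connected component of the resulting undirected graph on $E$. Every step has coordinate sum zero on $E'$. By \eqref{step}, $\sigma(E')$ vanishes at the vector of every closed walk of $\cG$. These vectors span $\R^{1+d}$ by Lemma \ref{Ltime}, so $\sigma(E')=0$. Thus the integer vector $\iota(w^*)$ has coordinate sum zero on each component. Consequently,
\[
\iota(w^*)=\pm s_1\pm\dots\pm s_n
\]
for some steps $s_1,\dots,s_n$ of $\cG$.

The partial sums give classes $x_0,x_1,\dots,x_n=x_0$. A \emph{translate} of $\cG$ is obtained by adding one fixed class to all vertices while keeping their splittings. It is again strongly connected, and no edge leaves it. For each $i$, choose a translate containing an edge with step $s_i$ from $x_{i-1}$ to $x_i$, or from $x_i$ to $x_{i-1}$ when the sign is negative. Take the union of these $n$ translates, keeping parallel edges. At a vertex that belongs to $k$ of them, divide all probabilities by $k$. Consecutive translates share a vertex, so the union is strongly connected and satisfies the assumptions of Lemma \ref{Ltime}.

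By \eqref{step}, the signed sum of the vectors of the $n$ chosen edges is $w^*$. For each edge with a negative sign, add the vector of a closed walk containing that edge. The result is the vector of a closed walk. So $w^*$ is an integer combination of vectors of closed walks, and their lengths have greatest common divisor one. Hence, the family given by Lemma \ref{Ltime} is ergodic.
\end{proof}

\section{Relation with channels}\label{s6}

\begin{proof}[Proof of Theorem \ref{Tchannel}]
Fix $\eta$. Let $\mu_e$ be the stationary probability of the edge $e$ of $\cG$, and put $\bar w:=\sum_e\mu_ew_e$. We have $\sum_e\mu_e\nabla\log p_e=0$, and the terms containing $r_x$ cancel by stationarity. So \eqref{dxi} gives $\bar w=\bar w_0(1,\eta)$. Since all $\mu_e$ are positive, $\mu$ is a combination of all simple cycles with positive weights. By Lemma \ref{Ltime}, the vectors of these cycles lie in $C$ and are not all zero. Hence, $\bar w_0>0$.

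Averaging \eqref{step} gives $\iota(\bar w)=\sum_e\mu_es_e$. Let $\psi$ be a sublinear function on $\cA$, and take the inner product with $(\psi(f)/f(\eta))_f$. The left side becomes $\bar w_0\sum_f\eps_f\psi(f)$. On the right side, a vertex with splitting $f=\sum_hc_hh$ contributes a positive multiple of $\sum_hc_h\psi(h)-\psi(f)\ge0$. Therefore,
\begin{equation}\label{order}
\sum_{m\in E_-}\psi(m)\le\sum_{\ell\in E_+}\psi(\ell).
\end{equation}

We conclude by the separation argument from the comparison of experiments \cite{B53}. As $\Gamma$ runs over all channels, the tuples $(\sum_\ell\Gamma(m|\ell)\ell)_{m\in E_-}$ form a compact convex set. If it does not contain $(m)_{m\in E_-}$, there are $u_m\in\R^{1+d}$ with $\sum_mm(u_m)>\sum_\ell\max_m\ell(u_m)$. This contradicts \eqref{order} for $\psi(f):=\max_mf(u_m)$.

Finally, the relative entropy is the Bregman divergence $\nu(\eta)-\xi_{\eta'}(\eta)$ \cite[Lemma 4.3]{HW}. By \eqref{horn}, it equals $\sum_f\eps_ff(\eta)\log(f(\eta)/f(\eta'))$, which is \eqref{loss}.
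\end{proof}

Conversely, channels give admissible systems on a simplex.

\begin{lemma}\label{Lsimplex}
Assume that $P$ is a simplex and that $E_+$ consists of its $d+1$ facet functions. Then (A1) implies (A4).
\end{lemma}

\begin{proof}
Let $S$ be closed and zero-free. A negative member on an extreme ray of $\cone(S)$ forms a deficient face. If there is none, $\cone(S)$ is generated by facet functions. Any $d$ of them have a common zero in $P$, so all of them belong to $S$. Then $S=E$, which is deficient.
\end{proof}

\begin{example}
Let $\Gamma$ be a channel with rational entries and inputs $0,\dots,d$. Assume that it is connected, i.e., that the graph joining inputs with a common possible output is connected. For an input distribution $p$ and $q:=\Gamma p$, put
\[
\nu(p):=\sum_ip_i\log p_i-\sum_jq_j\log q_j .
\]
Merging proportional affine functions changes $\nu$ only by an affine function, and each $p_i$ keeps a positive coefficient by connectedness. So we obtain a system satisfying (A1)--(A4). The second derivative of $\nu$ in a direction $v$ with $\sum_iv_i=0$ is the mean conditional variance of $v_i/p_i$ given the output. It is positive for $v\ne0$ by connectedness, so (A5) holds. Thus, up to an affine function, the negative of the equivocation $H(X|Y)$ of $\Gamma$ is the Legendre transform of the potential function of a finite Markov chain.
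\end{example}

\section{One-parameter case}\label{s7}

\begin{proposition}\label{Pone}
The rational variance functions with mean polytope $[0,1]$ are exactly those given on $(0,1)$ by
\begin{equation}\label{one}
\frac1{V(\eta)}=\frac\alpha\eta+\frac\beta{1-\eta}-\sum_{j=1}^n\frac{\gamma_j}{|\eta-c_j|},
\end{equation}
where $n\ge0$, the numbers $\alpha,\beta,\gamma_j$ are positive rationals, the $c_j$ are distinct rationals outside $[0,1]$, and $\alpha\eta+\beta(1-\eta)-\sum_j\gamma_j|\eta-c_j|$ is a non-negative constant on $[0,1]$.
\end{proposition}

\begin{proof}
Applying (A4) to a single member shows that a member without zeros in $P$ is negative. So the positive members are $\alpha\eta$ and $\beta(1-\eta)$. The negative members are the functions $\gamma_j|\eta-c_j|$ and possibly a constant. The stated conditions are then (A1) and (A3). Conversely, Lemma \ref{Lsimplex} gives (A4), and the pole at $0$ gives (A5).
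\end{proof}

For example, $1/V=1/\eta+1/(1-\eta)+1/(1+\eta)+1/(2-\eta)$ is impossible, although it is positive and its system satisfies every condition except (A4).

\begin{proof}[Proof of Theorem \ref{Tone}]
Let $V$ be a polynomial variance function. By \eqref{one}, its zeros are simple and rational. The residue of $1/V$ is positive at every zero larger than $1$ and negative at every zero smaller than $0$. On the other hand, the residues $1/V'(c)$ alternate in sign along consecutive zeros $c$. Hence, there is at most one zero on each side of $[0,1]$. This gives \eqref{quartic}, and $k$ is rational because $V'(0)=1/\alpha$.

Conversely, for $V$ in \eqref{quartic}, write $1/V=\sum_c\rho_c/(\eta-c)$. The residues $\rho_c$ are rational, and their alternating signs are those required in \eqref{one}. Expanding $1/V$ at infinity shows that $\sum_c\rho_c(\eta-c)$ is $1/k$ when $V$ is quadratic and is $0$ otherwise. So Proposition \ref{Pone} applies.
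\end{proof}

\begin{example}
Consider the chains on $\{0,1\}$ in which $1$ is never followed by $1$, and let $\eta$ be the frequency of $1$. Then $W_{\theta(\eta)}(1|0)=\eta/(1-\eta)$, and the variance function is the cubic $\eta(1-\eta)(1-2\eta)$ on $(0,\frac12)$.
\end{example}

\begin{example}
Take five states $0,1,2_+,2_-,3$ with the deterministic transitions $3\to2_+$, $2_\pm\to1$, and $1\to0$. Let $g=\pm1$ on the transitions $0\to2_\pm$ and $g=0$ elsewhere. From $0$, the chain moves to $1$, $2_\pm$, and $3$ with the respective probabilities
\[
\frac23\,\frac{1-9\eta^2}{1-\eta^2},\qquad
\frac4{27}\,\frac{(1\pm3\eta)^3}{(1\pm\eta)^2(1\mp\eta)},\qquad
\frac1{27}\Bigl(\frac{1-9\eta^2}{1-\eta^2}\Bigr)^2,
\]
where $|\eta|<\frac13$. These four numbers sum to one. They are constant multiples of $e^{\xi_\eta(w)}$ for $w=(2,0)$, $(3,\pm1)$, and $(4,0)$, where $E_+=\{(1\pm3\eta)/2\}$ and $E_-=\{(1\pm\eta)/2\}$. So this is an ergodic exponential family with the quartic variance function
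\[
V(\eta)=\tfrac18(1-\eta^2)(1-9\eta^2).
\]
\end{example}

\section{Two-parameter case}\label{s8}

Let $P$ be a polygon with $n$ sides, and let $E$ satisfy (A1) and (A2). Up to positive factors, the non-zero affine functions that are non-negative on $P$ form the dual polygon $P^*$. We regard the members of $E$ as points of $P^*$. All $n$ vertices of $P^*$ are positive members. Each side of $P^*$ consists of the functions vanishing at one vertex of $P$, and the interior consists of the functions positive on $P$.

A \emph{chord} is a segment $[\ell,\ell']$ that joins two positive members on the boundary and passes through the interior of $P^*$. Let $M(\ell,\ell')$ be the sum of the negative members on it.

\begin{lemma}\label{Lchord}
Condition (A4) holds if and only if all positive members lie on the boundary of $P^*$ and every chord satisfies
\begin{equation}\label{chord}
M(\ell,\ell')\ge\ell+\ell'\quad\text{on }P.
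\end{equation}
\end{lemma}

\begin{proof}
For the necessity, apply (A4) to a single interior member and to the set of members on a chord. For the sufficiency, let $G$ be a minimal zero-free face of a closed zero-free set. If $G$ spans $\cA$, then $G=E$ by Lemma \ref{Lflat}, and $G$ is deficient. If an extreme point of $G$ is negative, it is a deficient face. In the remaining case, $G$ is the set of members on a chord, and it is deficient by \eqref{chord}.
\end{proof}

Assume now that $E$ is admissible and $n\ge5$. For a vertex $v$ of $P^*$, let $v^-$ and $v^+$ be its two neighbors among the positive members along the boundary. We call the chord $[v^-,v^+]$ the \emph{ear} of $v$. The vertex $v$ is the only positive member strictly on its side of the ear. Hence,
\begin{equation}\label{ear}
\text{any other chord meeting the ear of $v$ in the interior of $P^*$ ends at $v$.}
\end{equation}

\begin{lemma}\label{Lvertex}
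When $n\ge5$, every positive member is a vertex of $P^*$.
\end{lemma}

\begin{proof}
Suppose that a positive member $\ell$ lies in the relative interior of a side $I$. Let $\zeta$ be the corresponding vertex of $P$. For each positive member $h\notin I$, the segment $[\ell,h]$ is a chord, and these chords meet only at $\ell$. By \eqref{chord} and (A1),
\[
\sum_hh(\zeta)\le\sum_hM(\ell,h)(\zeta)\le\sum_{m\in E_-}m(\zeta)=\sum_hh(\zeta).
\]
So every negative member outside $I$ lies on one of these chords, and $M(\ell,h)(\zeta)=h(\zeta)$. Let $v\notin I$ be a vertex. By \eqref{ear}, every negative member on the ear of $v$ lies on $[\ell,v]$. Therefore,
\begin{equation}\label{height}
v^-(\zeta)+v^+(\zeta)\le M(v^-,v^+)(\zeta)\le M(\ell,v)(\zeta)=v(\zeta).
\end{equation}

Take a side $I'=[v_1,v_2]$ disjoint from $I$. Suppose that its relative interior has no positive member, so that $v_1^+=v_2$ and $v_2^-=v_1$. Adding \eqref{height} for $v_1$ and $v_2$ gives $v_1^-(\zeta)=v_2^+(\zeta)=0$. Then both sides adjacent to $I'$ meet $I$, which forces $n=4$. Hence, the relative interior of $I'$ contains a positive member $\ell'$.

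Since $n\ge5$, there is a vertex $v$ outside $I\cup I'$. Its ear contains a negative member by \eqref{chord}. The first paragraph, applied to both $\ell$ and $\ell'$, places this member in $[\ell,v]\cap[\ell',v]=\{v\}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Ttwo}]
The vertices must be rational by (A2) and (A3).

First, we bound $n$. Let $n\ge5$. By Lemma \ref{Lvertex}, the chords are the diagonals of $P^*$. The $n$ ears are distinct, and each vertex is an endpoint of two ears. If the ears of $v$ and $v'$ cross, \eqref{ear} shows that $v$ and $v'$ are adjacent and that no third chord passes through the crossing. Summing \eqref{chord} over the ears gives
\[
2\sum_{\ell\in E_+}\ell\le\sum_vM(v^-,v^+)\le2\sum_{m\in E_-}m=2\sum_{\ell\in E_+}\ell\quad\text{on }P.
\]
So \eqref{chord} is an equality for every ear, and every negative member is a crossing of two ears. A diagonal that is not an ear would contain no negative member, contrary to \eqref{chord}. Hence, $n=5$.

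Next, we prove the uniqueness for a pentagon. Write the positive members in cyclic order as $\ell_k$ for $k\in\Z/5\Z$. Let $m_k$ be the member at the crossing of $[\ell_{k-1},\ell_{k+2}]$ and $[\ell_{k-2},\ell_{k+1}]$, or zero if there is none. The equalities for the ears are
\begin{equation}\label{pent}
m_k+m_{k+1}=\ell_{k-1}+\ell_{k+2},
\end{equation}
and their unique solution is $m_k=\ell_{k-1}-\ell_k+\ell_{k+1}$. Put $\Delta_j:=\det(\ell_j,\ell_{j+2},\ell_{j+3})$, where $\cA$ is oriented so that cyclically ordered triples have positive determinants. Cramer's rule gives
\begin{equation}\label{cramer}
\Delta_{k+2}\,\ell_{k+1}-\Delta_{k-1}\,\ell_k=\beta_k\ell_{k+2}-\alpha_k\ell_{k-1}\quad\text{with }\alpha_k,\beta_k>0 .
\end{equation}
Since $m_k\in\spn\{\ell_{k-1},\ell_{k+2}\}$, we obtain $\Delta_{k-1}=\Delta_{k+2}$. So all $\Delta_j$ are equal. Replacing each $\ell_j$ by $t_j\ell_j$ multiplies $\Delta_j$ by $(\prod_it_i)/(t_{j-1}t_{j+1})$. This preserves the equality of the $\Delta_j$ only when all $t_j$ are equal. Hence, $E$ is unique up to a common factor, which is rational by (A3).

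Finally, we prove the existence. Start with rational facet functions $\ell_k$ in cyclic order. For a triangle, take the single negative member $\sum_k\ell_k$. For a quadrilateral, rescale so that $\ell_1+\ell_3=\ell_2+\ell_4$, and again take the single negative member $\sum_k\ell_k$. It lies on both diagonals, so \eqref{chord} holds.

For a pentagon, rescale by $t_j:=\Delta_{j-1}\Delta_j\Delta_{j+1}$, which makes all $\Delta_j$ equal, and define $m_k:=\ell_{k-1}-\ell_k+\ell_{k+1}$. By \eqref{cramer} for $k$ and $k-1$, the function $m_k$ lies in both $\spn\{\ell_{k-1},\ell_{k+2}\}$ and $\spn\{\ell_{k-2},\ell_{k+1}\}$. Its coefficient of $\ell_{k+2}$ in the first span is positive. So it is the point of $P^*$ where these two diagonals cross. We have $\sum_km_k=\sum_k\ell_k$ and \eqref{pent}, which give (A1) and \eqref{chord}.

In all three cases, (A2) and (A3) are clear, and Lemma \ref{Lchord} gives (A4). At a vertex of $P$, exactly two members vanish. They are positive and have independent gradients. So $J_E$ is positive definite near that vertex, and (A5) holds.
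\end{proof}

\begin{example}
Write $\eta=(x,y)$. The pentagon with vertices $(0,0)$, $(2,0)$, $(2,1)$, $(1,2)$, $(0,2)$ has the system
\begin{align*}
E_+&=\{2y,\ 6-3x,\ 9-3x-3y,\ 6-3y,\ 2x\},\\
E_-&=\{6-x-2y,\ 3-y,\ 3,\ 3-x,\ 6-2x-y\}.
\end{align*}
By Theorem \ref{Terg}, it comes from an ergodic family. Up to a constant factor, the first natural parameter is given by
\[
e^{\theta^1}=\frac{x^2(3-x)(6-x-2y)(6-2x-y)^2}{(2-x)^3(3-x-y)^3}.
\]
The second is obtained by exchanging $x$ and $y$.
\end{example}

\section{Conclusion}

We have classified the rational variance functions of exponential families of transition matrices on finite sets, in both the irreducible and the ergodic case. The decisive condition is (A4). When it fails, the characteristic determinant cannot vanish along a certain curve of parameters. When it holds, a finite chain with a rational efficient estimator can be constructed. We have derived from it the degree bound four for one parameter and the bound of five sides for two parameters.

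Several problems are not settled here. Our construction may use many states, and we do not know the least number needed for a given system. The constructed matrices have zero entries in general, and we have not determined which systems come from strictly positive matrices. It would also be interesting to find the largest possible number of facets of the mean polytope for each $d\ge3$.

\appendix

\section{Relation with existing results}\label{aA}

The definition \eqref{family}, the Bregman form of the relative entropy, and the efficiency of the sample mean are taken from \cite{NK,Nagaoka,HW}. Later work decided whether particular sets of transition matrices, such as the reversible \cite{WW} and the lumpable \cite{WW2} ones, are exponential families. The paper \cite{GKKKMS} studies multistate Markov models by algebraic statistics and discusses their closed-form maximum likelihood estimators. These papers start from given models, whereas we ask which variance functions can occur in any model.

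The product of powers obtained by exponentiating \eqref{horn} is a Horn uniformization. Kapranov \cite{Kapranov} and Huh \cite{Huh} characterized the subvarieties of an algebraic torus that have such a parametrization, and the factorization in Lemma \ref{Lhorn} is their argument. Lemma \ref{Lspan} is needed before it because we assume neither a lattice-valued generator nor a rational estimator. The fact that the linear forms have constant signs has a counterpart for discrete models in \cite{DMS}. None of these results decides whether a given Horn uniformization comes from the Perron--Frobenius eigenvalue of a non-negative matrix. That is the new content of Theorems \ref{Tmain} and \ref{Terg}, which are realization theorems in the spirit of \cite{BH}.

The curves in Lemma \ref{Lface} come from the description of tropical discriminants by chains of flats in \cite{DFS}. In the independent case, Clarke and Cox \cite{CC} and Davies et al.\ \cite{DDPS} studied the relation between the negative linear forms and the minimal sets of facets without a common point. Condition (A4) is a relation of this kind.

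In Section \ref{s5}, the use of a vector of monomials as an eigenvector is modeled on the Sylvester and Macaulay resultant matrices. Choosing a move according to the current direction is the idea of Blackwell's approachability \cite{B56}. That method bounds only the growth of the distance. Since we need a finite state space, Lemma \ref{Lbound} uses a polyhedral norm that is linear on each set of vectors with a common ordering of the coordinates.

\section{Proof of Lemma \ref{Ltime}}\label{aB}

For a walk $\gamma$ in the multigraph, we write $w_\gamma:=\sum_{e\in\gamma}w_e$.

\medskip\noindent\emph{Step 1: Vectors of closed walks.}
For a closed walk $\gamma$, the product of its probabilities is a positive constant times $e^{\xi_\eta(w_\gamma)}$, and it is at most one. Let $\eta$ tend to a relative interior point of a facet with facet function $\ell\in E_+$. Then $\xi_\eta(w_\gamma)=\ell(w_\gamma)\log\ell(\eta)+O(1)$, so $\ell(w_\gamma)\ge0$. Hence, $w_\gamma\in C$. In particular, $w_\gamma$ is zero or has positive length.

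Suppose that $w_\gamma=0$ for all closed walks. Then $w_e$ is the difference of the values of a function on the vertices. So, for any $\eta$ and $\eta'$, there is a positive function $k$ with $p_e(\eta)=p_e(\eta')k(z)/k(x)$ for all edges $e$ from $x$ to $z$. The function $k$ is harmonic for an irreducible chain, and hence constant. Then all $p_e$ are constant, contrary to the assumption. Thus some closed walk has a vector of positive length.

\medskip\noindent\emph{Step 2: Non-negative lengths.}
Fix a vertex $o$. Among the vectors of walks from $o$ to $x$, choose one of minimal length and call it $v_x\in\Lambda$. It exists by Step 1. For an edge from $x$ to $z$, replace $w_e$ by $w_e+v_x-v_z$. Also, replace $r_x$ by the rational function $r_xe^{\xi_\eta(v_x)}$. This preserves \eqref{prob} and the vectors of closed walks, and now every $w_e$ has non-negative length.

\medskip\noindent\emph{Step 3: Positive lengths.}
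Call a walk a \emph{block} when its last edge has positive length and its other edges have length zero. The chain is irreducible and has an edge of positive length. So the probabilities of the blocks starting from a given vertex sum to one. A closed walk of length zero has the vector zero. Hence, the vectors of blocks take only finitely many values.

Merge all blocks with the same start, end, and vector into one edge, and add their probabilities. The sum again has the form \eqref{prob}. Keep only the vertices at which blocks end. The new multigraph is finite and strongly connected, and every edge has a positive integer length $t_e$. After a cyclic shift, any old closed walk with a non-zero vector is a concatenation of blocks. So the non-zero vectors of closed walks are unchanged.

\medskip\noindent\emph{Step 4: Unit lengths.}
Let $\cX:=\{(e,i)\mid1\le i\le t_e\}$. We define an irreducible transition matrix $U_\eta$ and a generator $g$ as follows. For $i<t_e$, the chain moves from $(e,i)$ to $(e,i+1)$ with probability one and $g=0$. When $\tilde e$ starts at the end of $e$, the chain moves from $(e,t_e)$ to $(\tilde e,1)$ with probability $p_{\tilde e}(\eta)$ and $g=w'_{\tilde e}$. The entries of $U_\eta$ are rational in $\eta$, and its closed walks have the required vectors.

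Write $\xi_\eta(w)=\vartheta(\eta)\cdot w'-\varphi(\eta)w_0$, where $\vartheta:=\nabla\nu_E$ and $\varphi:=\vartheta\cdot\eta-\nu_E$. For an edge $e$ ending at $z$, put $Q_\eta(e,i):=r_z(\eta)e^{-(t_e-i)\varphi(\eta)}$. Then \eqref{prob} gives
\[
U_\eta(x|x')=c(x,x')\,e^{\vartheta(\eta)\cdot g(x,x')-\varphi(\eta)}\,\frac{Q_\eta(x)}{Q_\eta(x')},
\]
where $c(x,x')\ge0$ does not depend on $\eta$.

\medskip\noindent\emph{Step 5: The variance function.}
Fix $\eta_*\in P^\circ$, and consider the family generated by $W:=U_{\eta_*}$ and $g$. Put $\theta:=\vartheta(\eta)-\vartheta(\eta_*)$. Since $U_\eta$ is stochastic, $Q_\eta/Q_{\eta_*}$ is a positive eigenvector of the transpose of $\overline W_\theta$. Hence,
\[
W_\theta=U_\eta,\qquad\phi(\theta)=\varphi(\eta)-\varphi(\eta_*).
\]
Differentiating the second equation with respect to $\eta$ gives $J_E(\eta)(\nabla\phi(\theta)-\eta)=0$. By (A5), $J_E$ is invertible on a dense subset of $P^\circ$. So $\nabla\phi(\theta)=\eta$ on all of $P^\circ$, and one more differentiation gives $\nabla^2\phi(\theta)J_E(\eta)=I$.

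In particular, $\phi$ is not affine in any direction, so $g$ satisfies the independence assumption of Section \ref{s2}. The mean polytope contains $P^\circ$, and it is contained in $P$ by Step 1. Therefore, it equals $P$, and $V=J_E^{-1}$. \qed

\end{document}
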